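# A SHORT PROOF OF THE VARIATIONAL CHARACTERIZATION OF THE OPTIMAL GROWTH RATE UNDER TRANSACTION COSTS AND LOGARITHMIC UTILITY

Claude

*Autonomous unpublished manuscript*

An investor holds a bank account and $n$ log-normal stocks, faces a positive proportional spread on each stock, and may neither borrow nor sell short. Akian, Sulem, and Taksar showed that the optimal long-run growth rate of expected logarithmic wealth is the only constant for which an ergodic variational inequality has a viscosity solution. We give a short, self-contained proof of this theorem, of the companion characterization of the discounted value function, and of the vanishing discount limit. A contraction in a finite-dimensional space produces a classical subsolution and a classical supersolution that are arbitrarily close to each other. The results then follow from Itô's formula and the definition of a viscosity solution, with no dynamic programming principle and no doubling of variables.

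KEY WORDS: portfolio selection, transaction costs, ergodic singular control, variational inequality, viscosity solution, penalization

## 1. INTRODUCTION

We consider a market with one riskless asset and $n$ stocks whose prices are correlated geometric Brownian motions. Each stock is traded against cash at a proportional cost, and all holdings must stay nonnegative. Maximizing the long-run growth rate of expected logarithmic wealth is then an ergodic singular control problem, with a state constraint and a diffusion that degenerates at the boundary.

For one stock the problem can be solved almost explicitly. Taksar, Klass, and Assaf (1988) did so by control methods, and Gerhold, Muhle-Karbe, and Schachermayer (2013) by constructing a shadow price. For arbitrary $n$, the basic result is due to Akian, Sulem, and Taksar (2001), cited below as AST: the ergodic variational inequality has a viscosity solution, and for every such solution the constant in the inequality is the optimal growth rate.

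The proof of AST has three stages. The discounted value function is shown to be a viscosity solution through a dynamic programming principle, a step for which they refer to the literature. A comparison theorem is proved by doubling the variables, with the matrix inequality of Crandall, Ishii, and Lions (1992) and a special penalty at the boundary. Finally, the constant is identified through a second, parabolic, uniqueness theorem and a concatenation of nearly optimal policies.

Several neighboring problems have been studied since. Atar, Budhiraja, and Williams (2007) treat the discounted equation for a general class of singular control problems with state constraints. The stochastic Perron method of Bayraktar and Sîrbu (2013), applied to transaction costs by Bayraktar and Zhang (2015), avoids dynamic programming but still requires a comparison theorem. Jeon, Kim, and Oh (2026) obtain the growth rate for two stocks and power utility by a fixed point argument on the finite-horizon value operators. Palczewski and Stettner (2008) and Jelito and Stettner (2026) solve long-run problems in which trading is restricted to discrete or random dates.

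In this paper we reprove the theorem of AST, for every $n$ and under their hypotheses. After recalling the problem and the inequalities (Sections 2 and 3), we construct a strict subsolution and a strict supersolution of the discounted inequality that are $\mathcal C^2$ up to the boundary and differ by at most $\varepsilon$ (Section 4). This one construction replaces all three stages above. By Itô's formula the value function lies between the two functions. Since both are test functions, so does every bounded viscosity solution (Theorem 5.1). The same pair bounds the growth rate from both sides, which gives the main result (Theorem 6.1). Apart from calculus, we use only Itô's formula, the contraction principle, existence for equations with Lipschitz coefficients, and Ascoli's theorem. The further results of AST on the potential function for $n=1$ and on computation are not revisited.

The ingredients have antecedents. Comparing viscosity solutions with regular approximations of the value function goes back to Lions (1983), and one-sided smooth approximations appear in Fleming and Vermes (1989) and Krylov (2000). Gradient constraints were penalized by Evans (1979) and, for portfolios, by Dai and Zhong (2010). Our penalty is modeled on trading at random dates, as in Rogers and Zane (2002) and Jelito and Stettner (2026). We express it through prices inside the spread, in the spirit of Jouini and Kallal (1995). From AST we keep the vanishing discount scheme, the use of mid-spread prices to make a supersolution strict, and the last step of Section 6. The contribution here is the construction of Proposition 4.1, which is smooth on both sides and needs no regularity theory.

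## 2. FORMULATION OF THE PROBLEM

Let $w=(w_1,\dots,w_n)$ be a Brownian motion with covariance matrix $a=(a_{ij})$, relative to a given filtration. Stock $i$ has mean return $\alpha_i$, and its commissions on purchases and sales satisfy
$$\lambda_i\ge0,\qquad 0\le\mu_i<1,\qquad \lambda_i+\mu_i>0,\qquad i=1,\dots,n.$$
The bank account has index $0$ and interest rate $\alpha_0=r$. We set $w_0=0$ and $\lambda_0=\mu_0=a_{0j}=a_{j0}=0$. Let $e_0,\dots,e_n$ be the canonical basis of $\mathbb R^{n+1}$. Products and inequalities between vectors are taken coordinatewise, and a dot denotes the scalar product.

Buying or selling one dollar of stock $i$ changes the position by
$$b_i=e_i-(1+\lambda_i)e_0\qquad\text{or}\qquad s_i=(1-\mu_i)e_0-e_i .$$
Note that $b_0=s_0=0$. Let $\mathcal T=\{b_1,\dots,b_n,s_1,\dots,s_n\}$, and let $\Gamma$ be the convex cone generated by $\mathcal T$. A policy is a family $(\mathcal L_i,\mathcal M_i)_{1\le i\le n}$ of adapted, nondecreasing, càdlàg processes that vanish at $0^-$. The position $S$ obeys
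$$dS=\sum_{i=0}^nS_i(\alpha_i\,dt+dw_i)\,e_i+\sum_{i=1}^n(b_i\,d\mathcal L_i+s_i\,d\mathcal M_i),\qquad S(0^-)=x, \tag{2.1}$$
where $x\in K:=\mathbb R_+^{n+1}\setminus\{0\}$. The policy is *admissible* if $S(t)\ge0$ for all $t$. Without trading, $S(t)=Z(t)x$ with $Z_i(t)=\exp\big((\alpha_i-a_{ii}/2)t+w_i(t)\big)$, and the generator is
$$Af=\frac12\sum_{i,j=1}^na_{ij}x_ix_j\frac{\partial^2f}{\partial x_i\partial x_j}+\sum_{i=0}^n\alpha_ix_i\frac{\partial f}{\partial x_i}.$$

The net wealth is $W=\rho(S)$, where $\rho(x)=\sum_{i=0}^n(1-\mu_i)x_i$. For $\delta>0$, the ergodic and discounted criteria of a policy are
$$J_x=\liminf_{T\to\infty}\frac{E\log W(T)}T,\qquad J_x^\delta=\delta\int_0^\infty e^{-\delta t}E\log W(t)\,dt. \tag{2.2}$$
Suprema of these criteria are always taken over the admissible policies. Set
$$\mathcal V^\delta(x)=\sup J_x^\delta-\log\rho(x).$$

REMARK 2.1. By Itô's formula, $\log W(t)-\log\rho(x)$ equals $\int_0^tH\,dt'-\mathcal C(t)$ plus a martingale. Here $H=(A\log\rho)(S)$ is bounded, and $\mathcal C$ is the nondecreasing cumulative loss of logarithmic wealth due to trading, which is infinite once $W$ vanishes. Both criteria are therefore well defined in $[-\infty,\infty)$. The Fubini–Tonelli theorem gives
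$$J_x^\delta=\log\rho(x)+E\int_{[0,\infty)}e^{-\delta t}(H\,dt-d\mathcal C),$$
which is definition (4.1) of AST.

A function $\varphi$ on $K$ is *scale invariant* if $\varphi(tx)=\varphi(x)$ for all $t>0$. Through the variables $y_i=(1-\mu_i)x_i/\rho(x)$, $1\le i\le n$, we identify such functions with functions on the compact simplex
$$\Delta=\{y\in\mathbb R^n_+:\ y_1+\dots+y_n\le1\}.$$
We call $\Phi$ *log-homogeneous* if $\Phi-\log\rho$ is scale invariant.

The class $\mathcal C^2(K)$ consists of the functions whose derivatives of order at most two are continuous up to the boundary. They extend to $\mathcal C^2$ functions near $K$, by higher-order reflection in the coordinate hyperplanes. If $\Phi\in\mathcal C^2(K)$ is log-homogeneous, then $x\cdot D\Phi=1$, and $A\Phi$, $\rho D\Phi$, $\rho^2D^2\Phi$ are scale invariant, hence bounded.

## 3. VISCOSITY SOLUTIONS

A vector $d$ is *feasible at* $x\in K$ if $d_i\ge0$ whenever $x_i=0$. It is then feasible at all nearby points of $K$. Both variational inequalities have the form
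$$\max\Big\{A(\log\rho+v)-g,\ \sup_d\,d\cdot D(\log\rho+v)\Big\}=0, \tag{3.1}$$
where $d$ runs over the convex combinations of $\mathcal T$ that are feasible at the current point. The *discounted inequality* is the case $g=\delta v$. The *ergodic inequality* is the case where $g$ is a constant $\pi$.

DEFINITION 3.1. For $\varphi\in\mathcal C^2(K)$, write $\Phi=\log\rho+\varphi$. An upper semicontinuous function $v:K\to\mathbb R$ is a *subsolution* of (3.1) *in* $K$ if, for every such $\varphi$ and every local maximum point $x\in K$ of $v-\varphi$,
$$A\Phi(x)\ge g(x)\quad\text{or}\quad d\cdot D\Phi(x)\ge0\ \text{ for some }d\in\mathcal T. \tag{3.2}$$
A lower semicontinuous function $v$ is a *supersolution in* $K$ if, at every local minimum point $x\in K$ of $v-\varphi$,
$$A\Phi(x)\le g(x)\quad\text{and}\quad d\cdot D\Phi(x)\le0\ \text{ for all }d\in\Gamma\text{ feasible at }x. \tag{3.3}$$
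A *viscosity solution* is a function with both properties. The corresponding notions *in* $\Delta$ are obtained by requiring $v$ and $\varphi$ to be scale invariant.

REMARK 3.2. These are the notions used by AST. The left side of (3.1) is their operator $F$. It is lower semicontinuous, and its upper envelope is obtained by dropping feasibility. Thus (3.2) and (3.3) read $F^*\ge0$ and $F_*\le0$. For scale invariant $\varphi$, the function $A\Phi$ written in the variables $y$ is their $B\varphi+H$. Moreover, with $\nu_i=(\lambda_i+\mu_i)/(1-\mu_i)$, the chain rule gives
$$\frac{\rho\,s_i\cdot D\Phi}{1-\mu_i}=-\frac{\partial\varphi}{\partial y_i},\qquad \frac{\rho\,b_i\cdot D\Phi}{1-\mu_i}=\frac{\partial\varphi}{\partial y_i}+\nu_i\sum_{j=1}^ny_j\frac{\partial\varphi}{\partial y_j}-\nu_i. \tag{3.4}$$
Hence the discounted inequality is their equation (6.7) in $K$ and (6.11) in $\Delta$, and the ergodic inequality is their (7.6) in $K$ and (7.3) in $\Delta$.

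The following observation is all that the boundary requires.

LEMMA 3.3. *If $f\in\mathcal C^2(K)$ has a local maximum at $x\in K$, then $Af(x)\le0$, and $d\cdot Df(x)\le0$ for every $d$ feasible at $x$.*

*Proof.* The function $h(z)=f(e^{z_0}x_0,\dots,e^{z_n}x_n)$ has a local maximum at the origin of $\mathbb R^{n+1}$. So $Dh(0)=0$, and $Af(x)=\frac12\sum a_{ij}\,\partial_{ij}h(0)\le0$. The second assertion holds because $x+td\in K$ for small $t>0$. □

## 4. A SMOOTH APPROXIMATION FROM BOTH SIDES

For $0\le i,j\le n$, converting one dollar of asset $i$ into asset $j$ is the trade
$$d_{ij}=\frac{1-\mu_i}{1+\lambda_j}\,e_j-e_i=s_i+\frac{1-\mu_i}{1+\lambda_j}\,b_j\in\Gamma. \tag{4.1}$$
A *feedback* is a vector field $\xi(x)=\sum_{i,j}h_{ij}(x)\,x_i\,d_{ij}$, where the rates $h_{ij}$ are nonnegative Lipschitz functions on $\Delta$. For some constant $C_\xi$,
$$\xi(x)\in\Gamma,\qquad|\xi(x)|\le C_\xi\,\rho(x),\qquad\xi_i(x)\ge-C_\xi\,x_i. \tag{4.2}$$
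In particular, $\xi(x)$ is feasible at $x$.

PROPOSITION 4.1. *Let $\delta,\varepsilon>0$. There exist a feedback $\xi$ and scale invariant functions $u^\pm\in\mathcal C^2(K)$ with $|u^+-u^-|\le\varepsilon$, such that $U^\pm=\log\rho+u^\pm$ are concave and satisfy, everywhere in $K$,*
$$AU^+<\delta u^+,\qquad d\cdot DU^+<0\quad\text{for all }d\in\mathcal T, \tag{4.3}$$
$$AU^-+\xi\cdot DU^->\delta u^-. \tag{4.4}$$

We first record a formula for the resolvent of $A$. On an auxiliary probability space, let $R=Z(\tau)$, where $\tau$ is an exponential time of rate $\kappa$, independent of $w$. For each real $k$ and large $\kappa$,
$$E R_i^k=\frac{\kappa}{\kappa-k\alpha_i-k(k-1)a_{ii}/2},$$
which tends to $1$ as $\kappa\to\infty$. By the Cauchy–Schwarz inequality, $(\max_iR_i/\min_iR_i)^2$ is integrable for large $\kappa$, and
$$\omega(\kappa):=E\,\frac{\max_i|R_i-1|}{\min_iR_i}\longrightarrow0\qquad\text{as }\kappa\to\infty. \tag{4.5}$$
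From now on, $\kappa>\delta$ is large enough for this integrability to hold.

LEMMA 4.2. *If $G\in\mathcal C^2(K)$ is log-homogeneous, then $U(x)=E\,G(Rx)$ is log-homogeneous, belongs to $\mathcal C^2(K)$, and satisfies $AU=\kappa(U-G)$.*

*Proof.* The functions $\rho DG$ and $\rho^2D^2G$ are bounded, and $\rho(Rx)\ge\rho(x)\min_iR_i$. Dominated convergence therefore allows two differentiations under the expectation, up to the boundary. Since $A$ commutes with coordinatewise scaling,
$$AU(x)=E\,(AG)(Rx)=\kappa\int_0^\infty e^{-\kappa t}E\,(AG)(Z(t)x)\,dt .$$
By Itô's formula, $E\,(AG)(Z(t)x)=\frac d{dt}E\,G(Z(t)x)$. An integration by parts completes the proof. □

*Proof of Proposition 4.1.* Here $C$ denotes constants that depend only on the market parameters. Consider the box of prices inside the spread,
$$Q=\prod_{i=0}^n[1-\mu_i,1+\lambda_i].$$
For $q\in Q$, $d\in\Gamma$, and $x\in K$, we have $q\cdot d\le0$ and $\rho(x)\le q\cdot x\le C\rho(x)$. The function $\rho$ is itself of the form $q\cdot x$ with $q\in Q$.

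(i) *A penalized equation.* Let $\eta>0$. Choose a finite grid $q^1,\dots,q^N$ in $Q$ such that every $q\in Q$ satisfies $q\le q^l\le e^\eta q$ for some $l$. With $\beta=N/\eta$, define the soft minimum
$$\operatorname{smin}(z_1,\dots,z_N)=-\frac1\beta\log\Big(\frac1N\sum_{l=1}^Ne^{-\beta z_l}\Big).$$
It is smooth and concave, its gradient is a probability vector, and it lies between $\min_lz_l$ and $\min_lz_l+\eta$. For $c\in\mathbb R^N$, set
$$m_c(x)=\operatorname{smin}\big(c_l+\log(q^l\cdot x)\big)_{l\le N},\qquad G_c=\Big(1-\frac\delta\kappa\Big)m_c+\frac\delta\kappa\log\rho,\qquad U_c(x)=E\,G_c(Rx).$$
These three functions are concave, log-homogeneous, and in $\mathcal C^2(K)$. Since $|U_c-U_{c'}|\le(1-\delta/\kappa)\max_l|c_l-c_l'|$, the contraction principle in $\mathbb R^N$ gives a vector $c$ such that
$$c_l=\max_{z\in K}\big[U_c(z)-\log(q^l\cdot z)\big],\qquad l=1,\dots,N. \tag{4.6}$$
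Fix this $c$, drop the subscript, and put $u=U-\log\rho$. By (4.6), $U\le m$. Lemma 4.2 then gives
$$AU-\delta u=-(\kappa-\delta)(m-U)\le0. \tag{4.7}$$
One may think of $m$ as the value after one optimal trade, and of $\kappa-\delta$ as the rate of trading opportunities.

(ii) *No trade increases $U$ quickly.* At any point $z$, the gradient $DG(z)$ is a convex combination of vectors $q/(q\cdot z)$ with $q\in Q$. In particular, $DU(x)=E[R\,DG(Rx)]$ has positive coordinates. For $d\in\mathcal T$ and $q\in Q$,
$$q\cdot(Rd)\le q\cdot(Rd-d)\le C\max_i|R_i-1|,\qquad q\cdot(Rx)\ge\rho(x)\min_iR_i .$$
Hence, whatever the value of $\eta$,
$$\rho\,d\cdot DU\le C\omega(\kappa)\qquad\text{for all }d\in\mathcal T. \tag{4.8}$$

(iii) *A feedback recovers the penalty.* Fix $x\in K$ and let $p=DU(x)$, so that $p\cdot x=1$. Put
$$\gamma=\max_{0\le j\le n}\frac{p_j}{1+\lambda_j},\qquad\tilde p_i=\max\{p_i,(1-\mu_i)\gamma\}.$$
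By (4.1), $\tilde p_i-p_i=\max_j(d_{ij}\cdot p)^+$. Also $\tilde p/\gamma\in Q$, so there is an index $l$ with
$$p\le\tilde p\le\gamma q^l\le e^\eta\tilde p.$$
If $z\in K$ and $\gamma q^l\cdot z=1$, concavity gives $U(z)\le U(x)+p\cdot z-1\le U(x)$. By scale invariance, the maximum in (4.6) may be taken over such $z$, and so $c_l\le U(x)+\log\gamma$. Using $\log t\le t-1$, we obtain
$$m(x)-U(x)\le\log(\gamma q^l\cdot x)+\eta\le(\tilde p-p)\cdot x+2\eta\le\sum_{i,j}x_i(d_{ij}\cdot p)^++2\eta .$$

Let $\xi$ be the feedback with rates $h_{ij}=\kappa\min\{1,\rho\,(d_{ij}\cdot DU)^+/\eta\}$. These satisfy
$$h_{ij}\,d_{ij}\cdot DU\ge\kappa\big[(d_{ij}\cdot DU)^+-\eta/\rho\big].$$
Multiplying by $x_i$ and summing, we get $\xi\cdot DU\ge\kappa(m-U)-C\kappa\eta$. Together with (4.7), this yields
$$AU+\xi\cdot DU\ge\delta u-C\kappa\eta. \tag{4.9}$$

(iv) *Strict inequalities.* Let $q^\circ$ be the center of $Q$ and $\ell(x)=\log(q^\circ\cdot x)$, so that $\ell\ge\log\rho$. Since $q^\circ\cdot b_i=q^\circ\cdot s_i=-(\lambda_i+\mu_i)/2$, there is $\sigma>0$ with $\rho\,d\cdot D\ell\le-\sigma$ for all $d\in\mathcal T$. Let $C_1=1+\sup|A\ell|$.

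Given $\theta\in(0,1)$, use (4.5) to choose $\kappa$ so that the right side of (4.8) is less than $\theta\sigma$. Then choose $\eta$ so that $C\kappa\eta<\theta$ in (4.9). Define
$$U^+=(1-\theta)U+\theta\Big(\ell+\frac{C_1}\delta\Big),\qquad U^-=U-\frac\theta\delta .$$
Both functions are concave and log-homogeneous. Inequalities (4.7) and (4.8) give (4.3), and (4.9) gives (4.4).

It remains to bound the gap. At a minimum point of $u$, Lemma 3.3 and (4.7) give $\delta u\ge A\log\rho$. At a maximum point, Lemma 3.3, (4.9), and $\xi\cdot D\rho\le0$ give $\delta u\le A\log\rho+1$. Thus $|u|\le C/\delta$, and
$$|u^+-u^-|=\theta\,\Big|\ell-\log\rho-u+\frac{C_1+1}\delta\Big|\le C\theta\Big(1+\frac1\delta\Big).$$
This is at most $\varepsilon$ when $\theta$ is small. □

## 5. THE DISCOUNTED VARIATIONAL INEQUALITY

The following statement contains Theorem 6.4, Corollary 6.6, and Theorem 6.7 of AST.

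THEOREM 5.1. *In the model of Section 2, let $\delta>0$.*

(i) *The function $\mathcal V^\delta$ is scale invariant. On $\Delta$ it is concave and nondecreasing in each variable, and*
$$|\mathcal V^\delta(y)-\mathcal V^\delta(y')|\le\sum_{i=1}^n\nu_i|y_i-y_i'|. \tag{5.1}$$

(ii) *It is the unique bounded viscosity solution of the discounted inequality, both in $K$ and in $\Delta$. More precisely, every subsolution bounded above is at most $\mathcal V^\delta$, and every supersolution bounded below is at least $\mathcal V^\delta$.*

The proof consists of three short uses of Proposition 4.1. In the first two, $u^\pm$, $U^\pm$, and $\xi$ are given by that proposition for fixed $\delta$ and $\varepsilon$.

LEMMA 5.2. *For every $x\in K$,*
$$u^-(x)\le\mathcal V^\delta(x)\le u^+(x),\qquad\delta\min u^-\le\sup J_x\le\delta\max u^+ .$$

*Proof.* Take a policy admissible for $x$, and let $\eta>0$. Applied from $(1+\eta)x$, the same policy produces the position $S'(t)=S(t)+\eta Z(t)x$, which stays away from the origin on bounded time intervals. Apply Itô's formula to $U^+(S')$. The stochastic integrands $S_i'\,\partial_iU^+(S')$ are bounded. By (4.3), the continuous trades contribute nonpositive terms. So do the jumps, since each follows a segment of $K$ with direction in $\Gamma$. As $W\le\rho(S')$, we obtain
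$$E\log W(t)+E\,u^+(S'(t))\le U^+(x)+\log(1+\eta)+\delta\int_0^tE\,u^+(S'(t'))\,dt'. \tag{5.2}$$
Dividing by $t$ and letting $t\to\infty$ gives $J_x\le\delta\max u^+$. If we integrate (5.2) against $\delta e^{-\delta t}dt$ instead, the two terms in $u^+$ cancel by Fubini's theorem. Letting $\eta\to0$ then gives $J_x^\delta\le U^+(x)$.

For the lower bounds, extend $\xi$ by $\xi(0)=0$ and $\xi(z)=\xi(z^+)$ to a Lipschitz field on $\mathbb R^{n+1}$. Let $S$ solve (2.1) with the trading terms replaced by $\xi(S)\,dt$. By (4.2), $X_i=S_i/Z_i$ satisfies $dX_i/dt\ge-C_\xi X_i^+$. Hence $X_i(t)\ge e^{-C_\xi t}x_i$, and $S$ stays in $K$. By (4.1), $S$ is the position under an admissible, absolutely continuous policy. Itô's formula and (4.4) give
$$E\log W(t)+E\,u^-(S(t))\ge U^-(x)+\delta\int_0^tE\,u^-(S(t'))\,dt'.$$
The same two operations yield $J_x\ge\delta\min u^-$ and $J_x^\delta\ge U^-(x)$ for this policy. □

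LEMMA 5.3. *For the discounted inequality, in $K$ or in $\Delta$, every subsolution $v$ bounded above satisfies $v\le u^+$, and every supersolution $v$ bounded below satisfies $v\ge u^-$.*

*Proof.* Consider first the inequality in the compact set $\Delta$. If $v$ is a subsolution, then $v-u^+$ attains its maximum. At that point (4.3) excludes the second alternative in (3.2), so
$$\delta v\le AU^+<\delta u^+ .$$
The maximum is therefore negative. If $v$ is a supersolution, then at a minimum point of $v-u^-$, (3.3) and (4.4) give
$$\delta v\ge AU^-+\xi\cdot DU^->\delta u^- .$$
The minimum is therefore positive.

In $K$, replace $u^\pm$ by $u^\pm\pm\eta\zeta$, where $\zeta=\log(\rho+1/\rho)>0$. The extrema are attained, because $\zeta\to\infty$ at the origin and at infinity. By scale invariance, (4.3) and (4.4) hold with a uniform margin once the gradient inequalities in (4.3) are multiplied by $\rho$. Since $A\zeta$, $\rho D\zeta$, and $\xi/\rho$ are bounded, these inequalities persist for small $\eta>0$. The preceding argument applies, and we let $\eta\to0$. □

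LEMMA 5.4. *Let $u_k^\pm$, $U_k^\pm$, $\xi_k$ be given by Proposition 4.1 for parameters $\delta_k,\varepsilon_k$. Suppose that, for some constants $\gamma_k$ and for both signs, $u_k^\pm-\gamma_k\to v$ and $\delta_ku_k^\pm\to g$ uniformly. Then $v$ is a viscosity solution of (3.1) in $K$, and hence in $\Delta$.*

*Proof.* Let $v-\varphi$ have a local maximum at $x$. Adding $|\cdot-x|^4$ to $\varphi$, we may assume that it is strict. Then $u_k^--\varphi$ has local maxima at points $x_k\to x$. Suppose that $d\cdot D\Phi(x)<0$ for all $d\in\mathcal T$. The same holds at $x_k$ for large $k$, so $\xi_k\cdot D\Phi\le0$ there. By Lemma 3.3 and (4.4), at $x_k$,
$$A\Phi\ge A\Phi+\xi_k\cdot D\Phi\ge AU_k^-+\xi_k\cdot DU_k^->\delta_ku_k^- .$$
In the limit, $A\Phi(x)\ge g(x)$. This proves (3.2).

In the same way, a local minimum point $x$ of $v-\varphi$, made strict, is the limit of local minimum points $x_k$ of $u_k^+-\varphi$. Let $d\in\Gamma$ be feasible at $x$, hence at $x_k$ for large $k$. By Lemma 3.3 and (4.3), at $x_k$,
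$$A\Phi\le AU_k^+<\delta_ku_k^+,\qquad d\cdot D\Phi\le d\cdot DU_k^+\le0 .$$
Passing to the limit gives (3.3). □

*Proof of Theorem 5.1.* By Lemma 5.2, both $u^+$ and $u^-$ converge uniformly to $\mathcal V^\delta$ as $\varepsilon\to0$. The function $u^+$ is concave on $\Delta$, since it coincides with $U^+$ on $\{\rho=1\}$. By (4.3), the first identity in (3.4) gives $\partial u^+/\partial y_i>0$ for all $i$, and the second then gives $\partial u^+/\partial y_i<\nu_i$. Part (i) follows in the limit. Lemma 5.4, with $\delta_k=\delta$, $\varepsilon_k=1/k$, and $\gamma_k=0$, shows that $\mathcal V^\delta$ is a viscosity solution. Letting $\varepsilon\to0$ in Lemma 5.3 gives the rest of (ii). □

## 6. THE ERGODIC VARIATIONAL INEQUALITY

We can now prove the main result. It contains Proposition 7.1, Theorem 7.2, and Corollary 7.3 of AST. Let $\bar\nu=\max_i\nu_i$.

THEOREM 6.1. *In the model of Section 2, the following statements hold.*

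(i) *The optimal growth rate $\bar\pi=\sup J_x$ is finite and does not depend on $x\in K$. For every $\delta>0$,*
$$|\delta\mathcal V^\delta-\bar\pi|\le\delta\bar\nu\qquad\text{in }\Delta. \tag{6.1}$$

(ii) *Every sequence of positive numbers $\delta_k\to0$ has a subsequence along which $\mathcal V^{\delta_k}-\mathcal V^{\delta_k}(e_0)$ converges uniformly in $\Delta$. The limit is a concave viscosity solution of the ergodic inequality in $\Delta$, with $\pi=\bar\pi$.*

(iii) *If the ergodic inequality with constant $\pi$ has a viscosity solution in $\Delta$, or a bounded one in $K$, then*
$$\pi=\sup J_x\qquad\text{for all }x\in K.$$

*Proof.* (i) Letting $\varepsilon\to0$ in Lemma 5.2, we find that $\sup J_x$ belongs to $[\delta\min\mathcal V^\delta,\ \delta\max\mathcal V^\delta]$ for all $x$ and $\delta$. By Theorem 5.1(i), $\mathcal V^\delta$ is smallest at $y=0$ and exceeds its value there by at most $\sum_i\nu_iy_i\le\bar\nu$. The interval thus has length at most $\delta\bar\nu$. Since $\delta$ is arbitrary, $\sup J_x$ does not depend on $x$, and (6.1) follows.

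(ii) By (5.1) and Ascoli's theorem, a subsequence converges uniformly, and the limit is concave. Along this subsequence, apply Lemma 5.4 with $\varepsilon_k=1/k$ and $\gamma_k=\mathcal V^{\delta_k}(e_0)$. Its hypotheses hold with $g=\bar\pi$, by Lemma 5.2 and (6.1).

(iii) Let $v$ be such a solution; in either case it is bounded. As in Lemma 7.5 of AST, we shift it by constants:
$$v_1=v-\sup v+\frac\pi\delta,\qquad v_2=v-\inf v+\frac\pi\delta .$$
Since $\delta v_1\le\pi\le\delta v_2$, the function $v_1$ is a subsolution and $v_2$ is a supersolution of the discounted inequality. Theorem 5.1(ii) gives $\delta v_1\le\delta\mathcal V^\delta\le\delta v_2$. As $\delta\to0$, the outer terms tend to $\pi$ and the middle term tends to $\bar\pi$. □

REMARK 6.2. The argument gives slightly more than the original statements. The matrix $a$, which AST take to be positive definite, may be singular. The comparison in Theorem 5.1(ii) holds up to the boundary without their condition (6.18) on the supersolution. Finally, (6.1) gives an explicit rate for the vanishing discount limit.

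## REFERENCES

AKIAN, M., A. SULEM, and M. I. TAKSAR (2001): Dynamic Optimization of Long-Term Growth Rate for a Portfolio with Transaction Costs and Logarithmic Utility, *Math. Finance* 11(2), 153–188.

ATAR, R., A. BUDHIRAJA, and R. J. WILLIAMS (2007): HJB Equations for Certain Singularly Controlled Diffusions, *Ann. Appl. Probab.* 17, 1745–1776.

BAYRAKTAR, E., and M. SÎRBU (2013): Stochastic Perron's Method for Hamilton–Jacobi–Bellman Equations, *SIAM J. Control Optim.* 51, 4274–4294.

BAYRAKTAR, E., and Y. ZHANG (2015): Stochastic Perron's Method for the Probability of Lifetime Ruin Problem under Transaction Costs, *SIAM J. Control Optim.* 53, 91–113.

CRANDALL, M. G., H. ISHII, and P. L. LIONS (1992): User's Guide to Viscosity Solutions of Second Order Partial Differential Equations, *Bull. Amer. Math. Soc.* 27, 1–67.

DAI, M., and Y. ZHONG (2010): Penalty Methods for Continuous-Time Portfolio Selection with Proportional Transaction Costs, *J. Comput. Finance* 13(3), 1–31.

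EVANS, L. C. (1979): A Second Order Elliptic Equation with Gradient Constraint, *Comm. Partial Diff. Eqs.* 4, 555–572.

FLEMING, W. H., and D. VERMES (1989): Convex Duality Approach to the Optimal Control of Diffusions, *SIAM J. Control Optim.* 27, 1136–1155.

GERHOLD, S., J. MUHLE-KARBE, and W. SCHACHERMAYER (2013): The Dual Optimizer for the Growth-Optimal Portfolio under Transaction Costs, *Finance Stoch.* 17, 325–354.

JELITO, D., and Ł. STETTNER (2026): Long-Run Risk-Sensitive Portfolio Optimisation with Proportional Transaction Costs and Log Lévy Asset Prices; preprint, arXiv:2608.18676.

JEON, J., T. KIM, and J. OH (2026): Long Horizon Portfolio Choice with Two Illiquid Stocks under CRRA Utility; preprint, arXiv:2612.21561.

JOUINI, E., and H. KALLAL (1995): Martingales and Arbitrage in Securities Markets with Transaction Costs, *J. Econ. Theory* 66, 178–197.

KRYLOV, N. V. (2000): On the Rate of Convergence of Finite-Difference Approximations for Bellman's Equations with Variable Coefficients, *Probab. Theory Related Fields* 117, 1–16.

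LIONS, P. L. (1983): Optimal Control of Diffusion Processes and Hamilton–Jacobi–Bellman Equations. Part 2: Viscosity Solutions and Uniqueness, *Comm. Partial Diff. Eqs.* 8, 1229–1276.

PALCZEWSKI, J., and Ł. STETTNER (2008): Growth-Optimal Portfolios under Transaction Costs, *Appl. Math. (Warsaw)* 35, 1–31.

ROGERS, L. C. G., and O. ZANE (2002): A Simple Model of Liquidity Effects; in *Advances in Finance and Stochastics*, eds. K. Sandmann and P. Schönbucher. Berlin: Springer, 161–176.

TAKSAR, M., M. J. KLASS, and D. ASSAF (1988): A Diffusion Model for Optimal Portfolio Selection in the Presence of Brokerage Fees, *Math. Oper. Res.* 13, 277–294.
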